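# Sharp principal angle bounds for pivot bases in the segmentation of independent subspaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Subspace segmentation; Principal angles; Smallest singular value

## Abstract

Let $\mathbb R^D$ be the direct sum of $M\ge2$ nonzero subspaces $S_i$, and let $\sigma_*$ be the largest value of $\sigma_{\min}(A)$ over bases $A$ of unit vectors drawn from their union. This number limits the stability of subspace segmentation by the reduced row echelon form. We find the best upper bound for $\sigma_*$ in terms of the dimensions and the principal angles between one $S_i$ and the sum of the others. The least of these $M$ bounds determines $\sigma_*^2$ within a factor $M-1$.

Two constructions show that this factor cannot be lowered. The first works in any prescribed dimensions, and applies even if the angles across every partition of the subspaces into two groups are known. The second works for $M\ge3$ subspaces of dimension $8M-4$. It applies even if every $M-1$ of the subspaces are known up to isometry, in addition to the angles between each subspace and the sum of the others. In contrast, these last angles determine the least Frobenius norm of $A^{-1}$ exactly.

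## 1. Introduction

Trajectories of moving objects and images of faces are commonly modeled by unions of subspaces [1]. Developing an observation of Gear [2], Aldroubi and Sekmen [3] proved that the reduced row echelon form segments generic noiseless data drawn from independent subspaces $S_1,\dots,S_M$. If these subspaces span $\mathbb R^D$ and the data matrix is $[A\ \ B]$ with pivot columns $A$, the echelon form is $[I\ \ A^{-1}B]$. Its sensitivity to noise is governed by $\sigma_{\min}(A)$. For unit columns, Theorems 3.9 and 3.11 of [3] give

$$\sigma_{\min}^2(A)\le\min_i\Big(\prod_j\sin^2\theta_j(S_i)\Big)^{1/D},\tag{1}$$

where $\theta_j(S_i)$ are the principal angles between $S_i$ and $\sum_{\ell\ne i}S_\ell$. Remark 3.12 of [3] proposes to look for pivots that come close to this bound. Three questions arise:

1. What is the best upper bound that the angles of one subspace can give?
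2. How close to it can the best basis come?
3. Would more information about the relative position of the subspaces give a better estimate?

Related questions have been studied for diagonal and block diagonal scaling [4–6], for join decompositions [7], and for the diagonal entries and blocks of mutually inverse matrices [8,9]. The closest work is that of Demmel [5]. He showed that orthonormal bases of the $S_i$ minimize the condition number up to a factor $\sqrt M$, and exactly when $M=2$, and he estimated that number by the smallest angles. For lines, the negative second moment identity [10] determines $\sigma_{\min}^2(A)$ within a factor $M$.

For subspaces of higher dimension our problem behaves differently. Orthonormal bases can be far from optimal even when $M=2$, and all the angles matter (Remark 3.2).

### 1.1. Paper contributions

Throughout, the subspaces are nonzero and independent, they span $\mathbb R^D$, and the pivot columns have unit norm.

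- We replace (1) by an explicit bound $U$ which is the smallest possible bound of the same type. It is exact for two subspaces. This is Theorem 3.1.
- We prove a lower bound for the best basis. It is attained, for every list of angles, by subspaces of equal dimension that share this list (Theorem 3.3). It implies $U/(M-1)\le\sigma_*^2\le U$ in all dimensions (Corollary 3.4).
- We show that no estimate based on the angles between complementary sums of the subspaces improves the factor $M-1$, whatever the dimensions (Theorem 4.1).
- Our main construction is Theorem 4.2. For $M\ge3$ it gives two families of subspaces of dimension $8M-4$ with the same angles $\theta_j(S_i)$, in which corresponding proper subfamilies are congruent. The remaining angles between complementary sums agree to any prescribed relative accuracy. Yet the values of $\sigma_*^2$ differ by a factor arbitrarily close to $M-1$.
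- For Gaussian noise and fixed pivots, we compute the optimal first-order noise gain exactly from the angles $\theta_j(S_i)$ (Theorem 5.1).

## 2. Semidefinite formulation of the choice of pivots

An *arrangement* is a sequence $\mathbf S=(S_1,\dots,S_M)$, $M\ge2$, of subspaces of dimensions $d_i\ge1$ with $\mathbb R^D=S_1\oplus\dots\oplus S_M$. A matrix $A=[A_1\cdots A_M]$ is an *adapted basis* if the columns of each $A_i$ form a basis of $S_i$.

**Problem 1.** Given $\mathbf S$, find
$$\sigma_*(\mathbf S)=\max\{\sigma_{\min}(A):\ A\text{ is an adapted basis with unit columns}\}.$$

The maximum exists by compactness. Every such basis extends to a set of unit vectors that is generic in the sense of [3]. Thus $\sigma_*$ is the best value that any pivoting rule can reach on any normalized generic data from $\mathbf S$. Upper bounds for $\sigma_*$ apply to every such data set, whereas lower bounds concern the most favorable one.

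Fix any adapted basis $B$, and write $G=B^tB$ and $H=G^{-1}$ in $M\times M$ block form. Every positive definite block matrix $G$ arises in this way. For a nonempty proper subset $K\subset\{1,\dots,M\}$, put $S_K=\sum_{i\in K}S_i$. Let
$$0<\theta_1(S_K)\le\theta_2(S_K)\le\cdots$$
be the principal angles between $S_K$ and $S_{K^c}$, completed with right angles to a list of length $\dim S_K$. The following description is standard.

**Lemma 2.1.** *Let $C=G_{KK}^{-1/2}G_{KK^c}G_{K^cK^c}^{-1/2}$. The numbers $\cos^2\theta_j(S_K)$ are the eigenvalues of $CC^t$, and the numbers $\csc^2\theta_j(S_K)$ are the eigenvalues of $G_{KK}H_{KK}$.*

**Proof.** The entries of $C$ are the inner products between orthonormal bases of $S_K$ and $S_{K^c}$. The Schur complement formula gives $G_{KK}^{1/2}H_{KK}G_{KK}^{1/2}=(I-CC^t)^{-1}$. □

As with other scaling problems [6], Problem 1 reduces to a semidefinite program.

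**Theorem 2.2.** *For every arrangement,*
$$\sigma_*^{-2}=\min\Big\{\max_i\frac{\operatorname{tr}(G_{ii}X_i)}{d_i}:\ X=\operatorname{diag}(X_1,\dots,X_M)\succeq H\Big\}.\tag{2}$$

**Proof.** Let $A_i=B_iC_i$ have unit columns, and let $s=\sigma_{\min}^2(A)$. The inequality $AA^t\succeq sI$ says that $X_i=C_iC_i^t/s$ is feasible in (2). Moreover $\operatorname{tr}(G_{ii}X_i)=\|A_i\|_F^2/s=d_i/s$.

Conversely, let $X$ be feasible with value $T$. After multiplying its blocks by scalars at least one, we may assume that $\operatorname{tr}(G_{ii}X_i)=d_iT$ for all $i$. Put $A_i=B_i(X_i/T)^{1/2}O_i$ with $O_i$ orthogonal. Then $\operatorname{tr}(A_i^tA_i)=d_i$. A real symmetric matrix is orthogonally similar to one with constant diagonal [11], so $O_i$ can be chosen to make the columns unit vectors. Finally,
$$AA^t=BXB^t/T\succeq BHB^t/T=I/T.\qquad\square$$

**Corollary 2.3.** *For every block vector $x=(x_1,\dots,x_M)$,*
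$$x^tGx\ge\sigma_*^2\sum_i\frac{x_i^tG_{ii}x_i}{d_i}.$$

**Proof.** Let $X$ be optimal in (2). Then $G\succeq X^{-1}$. Also $X_i^{-1}\succeq G_{ii}/\operatorname{tr}(G_{ii}X_i)$, because the norm of $G_{ii}^{1/2}X_iG_{ii}^{1/2}$ is at most its trace. □

## 3. Bounds in terms of principal angles

### 3.1. Upper bound

Define
$$\alpha_i=\sum_j\cot^2\theta_j(S_i),\qquad \beta_i=\sum_j\cot\theta_j(S_i)\csc\theta_j(S_i),$$
and let $\tau_i$ be the larger root of
$$(d_i\tau-\alpha_i)\big((D-d_i)\tau-\alpha_i\big)=\beta_i^2.\tag{3}$$
It is the only root at which both factors are nonnegative. Explicitly,
$$\tau_i=\frac{D\alpha_i+\sqrt{(D-2d_i)^2\alpha_i^2+4d_i(D-d_i)\beta_i^2}}{2d_i(D-d_i)}.$$
Set
$$U(\mathbf S)=\min_i\frac1{1+\tau_i}.$$

**Theorem 3.1.**

1. *Every arrangement satisfies $\sigma_*^2\le U$, with equality if $M=2$.*
2. *Fix $d_1,\dots,d_M$, an index $i$, and $d_i$ angles in $(0,\pi/2]$, at most $D-d_i$ of which are acute. There is an arrangement in which these are the angles $\theta_j(S_i)$ and $\sigma_*^2=1/(1+\tau_i)$.*

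**Proof.** First let $M=2$, so that $\tau_1=\tau_2$. In orthonormal bases of principal vectors, $H$ is a direct sum of an identity matrix and the matrices
$$\begin{bmatrix}\csc^2\theta_j&-b_j\\-b_j&\csc^2\theta_j\end{bmatrix},\qquad b_j=\cot\theta_j\csc\theta_j.$$

Let $X$ be feasible in (2) with value $1+\tau$. Let $u_j$ and $v_j$ be the diagonal entries of $X_1-H_{11}$ and $X_2-H_{22}$. They are nonnegative, and
$$\sum_ju_j\le d_1\tau-\alpha_1,\qquad\sum_jv_j\le d_2\tau-\alpha_1.$$
The $2\times2$ principal minors of $X-H$ give $u_jv_j\ge b_j^2$ for $j\le\min(d_1,d_2)$. By the Cauchy–Schwarz inequality, $(d_1\tau-\alpha_1)(d_2\tau-\alpha_1)\ge\beta_1^2$. Hence $\tau\ge\tau_1$.

If $\beta_1=0$, then $X=I$ attains this bound. Otherwise put $r=(d_1\tau_1-\alpha_1)/\beta_1>0$. Take $X$ diagonal with $u_j=rb_j$ and $v_j=b_j/r$, the remaining $u_j,v_j$ being zero. Then $X\succeq H$, and by (3) its value is $1+\tau_1$.

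For general $M$, a basis adapted to $\mathbf S$ is also adapted to the pair $(S_i,\sum_{\ell\ne i}S_\ell)$. This proves part 1.

For part 2, choose complementary subspaces $S_i$ and $R$ with the prescribed angles, and an optimal basis for this pair. Divide its $D-d_i$ vectors in $R$ into groups of sizes $d_\ell$, $\ell\ne i$, and let $S_\ell$ be their spans. □

**Remark 3.2.** Since $\tau_i\ge\alpha_i/d_i$, the number $1/(1+\tau_i)$ is at most the harmonic mean of the $\sin^2\theta_j(S_i)$. Thus Theorem 3.1 implies (1). For two subspaces of dimension $d$ it gives
$$\sigma_*^2=\Big(\frac1d\sum_{j=1}^d\frac1{1-\cos\theta_j}\Big)^{-1}.$$
If $\theta_1\to0$ and the other angles are right angles, then $\sigma_*^2\sim d\theta_1^2/2$. Orthonormal bases give only $1-\cos\theta_1\sim\theta_1^2/2$, while the bound (1) is $(\sin\theta_1)^{1/d}$.

### 3.2. Lower bound

For $c\ge0$ and $0<p<1$, let
$$\chi(c,p)=1+\frac{c+\sqrt{c^2+4p(1-p)c}}{2p}.$$
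This number satisfies
$$p(\chi-1)^2=c(\chi-p),\qquad 1+\frac cp\le\chi\le2+\frac cp.\tag{4}$$

**Theorem 3.3.** *If $p_1,\dots,p_M$ are positive and sum to one, then every arrangement satisfies*
$$\sigma_*^{-2}\le\max_i\frac1{d_i}\sum_{j=1}^{d_i}\chi\big(\cot^2\theta_j(S_i),p_i\big).\tag{5}$$
*For every list of $d$ angles in $(0,\pi/2]$, there is an arrangement of $M$ subspaces of dimension $d$, each with this list of angles, for which (5) is an equality with $p_i=1/M$.*

**Corollary 3.4.** *Every arrangement satisfies*
$$\frac{U}{M-1}\le\sigma_*^2\le U.$$

### 3.3. Proof of Theorem 3.3

Put $c_{ij}=\cot^2\theta_j(S_i)$ and $\chi_{ij}=\chi(c_{ij},p_i)$. By Lemma 2.1 we can take for $B$ orthonormal bases $\{e_{ij}\}_j$ of the $S_i$ such that $H_{ii}=\operatorname{diag}(1+c_{ij})$. Let $\{f_{ij}\}$ be the dual basis of $\mathbb R^D$, whose Gram matrix is $H$. For fixed $i$, the vectors $e_{ij}$ and $f_{ij}-e_{ij}$, $1\le j\le d_i$, are then pairwise orthogonal, and $\|f_{ij}-e_{ij}\|^2=c_{ij}$.

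By Theorem 2.2 it suffices to prove that $X=\operatorname{diag}(\chi_{ij})\succeq H$. If this fails, there are $v\ne0$ and $0<\lambda<1$ with $Gv=\lambda X^{-1}v$. Put $u=Bv$ and $r_{ij}=\lambda/\chi_{ij}$. Then
$$\langle u,e_{ij}\rangle=r_{ij}v_{ij},\qquad\langle u,f_{ij}\rangle=v_{ij},\qquad\|u\|^2=\sum_{i,j}r_{ij}v_{ij}^2.\tag{6}$$
If $c_{ij}=0$, then $f_{ij}=e_{ij}$, and so $v_{ij}=0$. For each $i$, Bessel's inequality gives
$$\|u\|^2\ge\sum_{j:\,c_{ij}>0}h_{c_{ij}}(r_{ij})\,r_{ij}v_{ij}^2,\qquad h_c(r)=r+\frac{(1-r)^2}{cr}.$$

The function $h_c$ is strictly decreasing on $(0,(1+c)^{-1/2}]$. For $c_{ij}>0$, (4) gives
$$r_{ij}<\frac1{\chi_{ij}}\le\frac1{1+c_{ij}},\qquad h_{c_{ij}}(1/\chi_{ij})=\frac1{p_i}.$$
Therefore $p_i\|u\|^2\ge\sum_jr_{ij}v_{ij}^2$, with strict inequality if some $v_{ij}\ne0$. Summing over $i$ contradicts (6). This proves (5).

For the equality statement, put $\chi_j=\chi(\cot^2\theta_j,1/M)$, and let $\mathbf 1$ be the all-ones vector. Let $G^{(j)}$ be the $M\times M$ matrix with eigenvalue $1/\chi_j$ on $\mathbf 1$ and eigenvalue $(M-1/\chi_j)/(M-1)$ on $\mathbf 1^\perp$. Its diagonal entries are one, and those of its inverse are
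$$1+\frac{(\chi_j-1)^2}{M\chi_j-1}=\csc^2\theta_j.$$
Let $G=\bigoplus_jG^{(j)}$, where block $i$ consists of the $i$th coordinate of every summand. Each subspace has the prescribed angles.

Testing any feasible $X\succeq H$ on the vector $\mathbf 1$ of the $j$th summand gives $\sum_i(X_i)_{jj}\ge M\chi_j$. Hence $\max_i\operatorname{tr}X_i\ge\sum_j\chi_j$, as required. □

**Proof of Corollary 3.4.** Only the lower bound for $M\ge3$ remains. Since $\beta_i\ge\alpha_i$, equation (3) gives $\alpha_i\le\tau_id_i(D-d_i)/D$. Take $p_i=(D-d_i)/((M-1)D)$. By (4) and (5),
$$\sigma_*^{-2}\le2+\max_i\frac{\alpha_i}{d_ip_i}\le2+(M-1)\max_i\tau_i\le\frac{M-1}U.\qquad\square$$

## 4. Limitations of estimates by principal angles

### 4.1. Arrangements with the same angles

By Corollary 3.4, two arrangements with the same dimensions and the same angles $\theta_j(S_i)$ have values of $\sigma_*^2$ within a factor $M-1$. The next two theorems show that this factor is approached even when the arrangements have much more in common.

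**Theorem 4.1.** *For all $d_1,\dots,d_M$ and $\varepsilon>0$, there are arrangements $\mathbf S,\mathbf S'$ of these dimensions such that $\theta_j(S_K)=\theta_j(S'_K)$ for all $K,j$, and*
$$\sigma_*^2(\mathbf S)\ge\frac{M-1}{1+\varepsilon}\,\sigma_*^2(\mathbf S').$$

The arrangements used for this theorem are dual to each other. For $M\ge3$, the angles between individual subspaces distinguish them. One might therefore hope to do better by examining pairs, triples or larger subfamilies. This is addressed by our main construction.

**Theorem 4.2.** *Let $M\ge3$ and $\varepsilon>0$. There are arrangements $\mathbf S,\mathbf S'$ of $M$ subspaces of dimension $8M-4$ with the following properties.*

1. *For each $k$, some orthogonal map of $\mathbb R^D$ takes $S_i$ to $S'_i$ for all $i\ne k$.*
2. *$\theta_j(S_i)=\theta_j(S'_i)$ for all $i,j$.*
3. *$|\theta_j(S_K)/\theta_j(S'_K)-1|\le\varepsilon$ for all $K,j$.*
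4. *$\sigma_*^2(\mathbf S)\ge(M-1-\varepsilon)\,\sigma_*^2(\mathbf S')$.*

**Corollary 4.3.** *Suppose that $\Phi/C\le\sigma_*^2\le\Phi$ for all arrangements of dimensions $d_1,\dots,d_M$. Then $C\ge M-1$ in each of the following cases.*

1. *$\Phi$ depends only on the angles $\theta_j(S_K)$.*
2. *$M\ge3$, all $d_i$ equal $8M-4$, and $\Phi$ depends only on the angles $\theta_j(S_i)$ and the congruence classes of the proper subfamilies.*

*In both cases $\Phi=U$ achieves $C=M-1$.*

**Proof.** The function $\Phi$ takes the same value on the two arrangements of the corresponding theorem. Let $\varepsilon\to0$. The last assertion is Corollary 3.4. □

**Remark 4.4.** In Theorem 4.2, the principal angles between the sums of two disjoint subfamilies agree exactly, unless both subfamilies have at least two members and together contain all $M$ subspaces. For $M=3$ there are no exceptions. For $M\ge4$ we do not know whether property 3 can be made exact while the other properties are kept.

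**Proof of Theorem 4.1.** Let $\mathbf d=(d_1,\dots,d_M)^t$. The matrices
$$G=\mathbf 1\mathbf 1^t+\varepsilon\operatorname{diag}(1/d_i),\qquad H=\frac1\varepsilon\Big(\operatorname{diag}(d_i)-\frac{\mathbf d\mathbf d^t}{D+\varepsilon}\Big)$$
are positive definite and mutually inverse. Enlarge block $i$ of both by $d_i-1$ coordinates on which they act as the identity. Let $\mathbf S$ and $\mathbf S'$ have the enlarged $G$ and $H$ as Gram matrices. By Lemma 2.1 they have the same angles for every $K$.

For $\mathbf S$, the blocks $X_i=\operatorname{diag}(d_i/\varepsilon,1,\dots,1)$ are feasible in (2), with value $1+1/\varepsilon$. Thus $\sigma_*^2(\mathbf S)\ge\varepsilon/(1+\varepsilon)$.

For $\mathbf S'$, apply Corollary 2.3 to the vector $\mathbf 1$ extended by zeros. In terms of the original $M\times M$ matrix $H$,
$$\mathbf 1^tH\mathbf 1=\frac D{D+\varepsilon}<1,\qquad\sum_i\frac{H_{ii}}{d_i}=\frac1\varepsilon\Big(M-\frac D{D+\varepsilon}\Big)>\frac{M-1}\varepsilon.$$
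Hence $\sigma_*^2(\mathbf S')<\varepsilon/(M-1)$. □

### 4.2. Proof of Theorem 4.2

We use a familiar property of magnetic Laplacians: phases on the edges of a cycle affect the spectrum, but they can be removed once a vertex is deleted (see, e.g., [12]). We attach such cycles to singular versions of the two matrices in the preceding proof. The distance to singularity is then controlled by a phase that no proper subfamily can detect.

It is convenient to use Hermitian positive definite matrices $G$ with $M\times M$ blocks of a common size $n$, and to define their angles by Lemma 2.1. Replacing each entry $a+\mathrm ib$ by $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$ gives the Gram matrix of a real arrangement with $d_i=2n$. Its angles are those of $G$, each repeated twice, and
$$\sigma_*^{-2}=\frac{\Lambda(G)}n,\qquad\Lambda(G):=\min\big\{\max_i\operatorname{tr}(G_{ii}X_i):\ \operatorname{diag}(X_i)\succeq G^{-1}\big\},$$
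where the $X_i$ are Hermitian. Indeed, a real feasible matrix in (2) can be averaged with its conjugate under multiplication by $\mathrm i$, without changing its value.

Direct sums are taken block by block. The angles of a direct sum are those of its summands taken together, and
$$\max\{\Lambda(G),\Lambda(F)\}\le\Lambda(G\oplus F)\le\Lambda(G)+\Lambda(F).\tag{7}$$
The left inequality follows by compressing a feasible matrix to a summand, and the right one by taking a direct sum of feasible matrices.

We call $\theta_j(S_i)$ the *single angles*. All matrices below have a cyclic symmetry, so these angles do not depend on $i$.

*Step 1: Cycles.* Let $P$ be the cyclic shift on $\mathbb C^M$. For $\kappa\ge0$ put
$$L_\kappa(\varphi)=(2+\kappa)I-e^{\mathrm i\varphi}P-e^{-\mathrm i\varphi}P^{-1},\qquad L=L_0,$$
with blocks of size one. The eigenvalues are $2+\kappa-2\cos(\varphi+2\pi r/M)$, so the matrix is positive definite for $0<\varphi<\pi/M$. Also
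$$L(\varphi)\mathbf 1=\mu(\varphi)\mathbf 1,\qquad\mu(\varphi)=2-2\cos\varphi\sim\varphi^2\quad(\varphi\to0).$$

Deleting an index $k$ leaves a path. The remaining principal submatrix is therefore conjugate, by a diagonal unitary matrix $\operatorname{diag}(u_i)_{i\ne k}$, to its value at $\varphi=0$. In particular, its determinant $\delta_\kappa>0$ does not depend on $\varphi$.

In the expansion of $\det L_\kappa(\varphi)$, only the two full cycles depend on $\varphi$. Thus $\det L_\kappa(\varphi)=\Delta_\kappa-2\cos M\varphi$ for some $\Delta_\kappa$, and $\Delta_0=2$. The single angle $\omega_\kappa(\varphi)$ satisfies
$$\csc^2\omega_\kappa(\varphi)=\frac{(2+\kappa)\delta_\kappa}{\Delta_\kappa-2\cos M\varphi}.$$
It is continuous in both parameters and strictly increasing in $\varphi$. Moreover $\omega_0(\varphi)\to0$ as $\varphi\to0$, and $\omega_\kappa(\varphi)\to\pi/2$ as $\kappa\to\infty$. The intermediate value theorem gives the following fact.

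**(A)** For every $\theta_0\in(0,\pi/2)$ there are $\kappa>0$ and $\varphi_0\in(0,\pi/M)$ such that $\omega_\kappa(\varphi_0)=\theta_0$ and $\omega_\kappa$ maps a neighborhood of $\varphi_0$ homeomorphically onto a neighborhood of $\theta_0$.

*Step 2: Two families.* Fix $\gamma>1$, and set $C^+=\mathbf 1\mathbf 1^t$ and $C^-=MI-\mathbf 1\mathbf 1^t$. On arrays $x=(x_{im})_{i,m=1}^M$ define Hermitian matrices $G^\pm(\varphi)$ by
$$x^*G^\pm(\varphi)x=\sum_{m=1}^Mx_{\cdot m}^*L(\varphi)x_{\cdot m}+\gamma\,y^*C^\pm y,\qquad y=(x_{11},\dots,x_{MM})^t.$$
Block $i$ consists of $x_{i1},\dots,x_{iM}$. These matrices are positive definite for $0<\varphi<\pi/M$, and are invariant under $(i,m)\mapsto(i+1,m+1)$ modulo $M$.

Delete block $k$, take the phases $u_i$ of Step 1, and put $u_k=1$. The substitution $x_{im}\mapsto u_i\bar u_mx_{im}$ removes the phase from each copy of $L$ and leaves $y$ unchanged. Hence:

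**(B)** After any one block is deleted, each of $G^+(\varphi)$, $G^-(\varphi)$ and $L_\kappa(\varphi)$ is conjugate by a diagonal unitary matrix to its value at $\varphi=0$.

In particular, all proper principal block submatrices remain positive definite at $\varphi=0$.

*Step 3: The angles as $\varphi\to0$.* Let $G$ be one of $G^+,G^-,L$, and let $\mathcal N=\ker G(0)$. For $L$, this kernel is spanned by $\mathbf 1$. For $G^\pm$, it consists of the arrays $x_{im}=y_m$ with $y\in\ker C^\pm$. Its dimension is $M-1$ for $G^+$ and one in the other two cases.

In each case $G(\varphi)$ acts on $\mathcal N$ as the scalar $\mu(\varphi)$, and its restriction to $\mathcal N^\perp$ has an invertible limit. Therefore
$$\mu(\varphi)G(\varphi)^{-1}\to\Pi,\tag{8}$$
where $\Pi$ is the orthogonal projection onto $\mathcal N$.

Fix a nonempty proper set $K$. By (B), the matrix $C$ of Lemma 2.1 is continuous at $\varphi=0$, where the singular value $1$ has multiplicity $\dim\mathcal N$. Thus exactly $\dim\mathcal N$ angles tend to zero. We call them *small*. The other angles have positive limits.

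By (8), the numbers $\mu\csc^2\theta_j$ converge to the eigenvalues of $G(0)_{KK}\Pi_{KK}$. The nonzero eigenvalues of this matrix are those of the form $x\mapsto x_K^*G(0)_{KK}x_K$ on $\mathcal N$.

Put $\ell_K=\mathbf 1_K^tL(0)\mathbf 1_K>0$, where $\mathbf 1_K$ is the indicator vector of $K$. For $G^\pm$ the form equals
$$\ell_K\|y\|^2+\gamma\,y_K^*C^\pm_{KK}y_K,\qquad\text{while}\quad\|x\|^2=M\|y\|^2.$$
On $\ker C^+=\mathbf 1^\perp$, the form $y_K^*C^+_{KK}y_K=|\langle y,\mathbf 1_K\rangle|^2$ has just one nonzero eigenvalue, $|K||K^c|/M$. On $\ker C^-=\mathbb C\mathbf 1$, the form $y_K^*C^-_{KK}y_K$ has this same eigenvalue. With
$$a_K=\frac{\ell_K}M+\frac{\gamma|K||K^c|}{M^2},\qquad b_K=\frac{\ell_K}M,$$
the small angles therefore have the following asymptotics.

| Matrix | Small angles |
|---|---|
| $G^+(\varphi)$ | $\varphi/\sqrt{a_K}$ once, and $\varphi/\sqrt{b_K}$ with multiplicity $M-2$ |
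| $G^-(\varphi)$ | $\varphi/\sqrt{a_K}$ |
| $L(\varphi)$ | $\varphi/\sqrt{b_K}$ |

Finally, block $(i,i+1)$ of $G^\pm(0)$ is $-I\pm\gamma e_ie_{i+1}^t$, which is invertible. So $C$ has full row rank at $\varphi=0$ when $|K|=1$. Hence no single angle tends to $\pi/2$.

*Step 4: Matching the angles.* For small $\varphi$, the table and the intermediate value theorem give $\psi_1,\dots,\psi_{M-1}\in[\varphi/2,2\varphi]$ such that
$$F(\varphi):=G^-(\psi_1)\oplus L(\psi_2)\oplus\dots\oplus L(\psi_{M-1})$$
has exactly the same small single angles as $G^+(\varphi)$. Here $\psi_j$ is chosen to match the $j$th smallest of them. The table forces $\psi_j/\varphi\to1$. Consequently, for every $K$, the small angles of $F(\varphi)$ and $G^+(\varphi)$ can be paired so that their ratios tend to one.

Now exchange two scales:
$$\Gamma_0=G^+(\varphi^2)\oplus F(\varphi),\qquad\Gamma_0'=G^+(\varphi)\oplus F(\varphi^2).$$
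Their small single angles coincide. For every $K$, their small angles are paired with ratios tending to one. Their other angles are paired with common positive limits, by comparing $G^+$ with $G^+$ and $F$ with $F$.

Among the single angles there are exactly $M$ pairs of the latter kind, one from $G^+$ and $M-1$ from $G^-$. Let $(\theta,\theta')$ be such a pair, with $\theta$ belonging to $\Gamma_0$. By Step 3 its common limit $\theta_0$ lies in $(0,\pi/2)$. By (A), for small $\varphi$ we can write
$$\theta=\omega_\kappa(\zeta),\qquad\theta'=\omega_\kappa(\zeta'),$$
where $\kappa$ is fixed and $\zeta,\zeta'\to\varphi_0$. Add the summand $L_\kappa(\zeta')$ to $\Gamma_0$ and the summand $L_\kappa(\zeta)$ to $\Gamma_0'$. Both matrices now have both angles. Do this for all $M$ pairs, and call the results $\Gamma$ and $\Gamma'$.

The block size is $M+(2M-2)+M=4M-2$. Let $\mathbf S,\mathbf S'$ be the corresponding real arrangements, whose subspaces have dimension $8M-4$. Property 2 holds by construction. The two cycles added for each pair converge to the same positive definite matrix, so property 3 holds for small $\varphi$.

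By (B), after block $k$ is deleted, $\Gamma$ and $\Gamma'$ are conjugate by a diagonal unitary matrix. Hence the subspaces $S_i$ and $S_i'$, $i\ne k$, have bases with the same joint Gram matrix. This proves property 1.

*Step 5: The optimal bases.* We first bound $\Lambda(G^+(\varphi))$ from above. The matrix $L(\varphi)^{-1}$ has constant diagonal $g$, and $\mu g\to1/M$ by (8). For positive $q_1,\dots,q_M$ with sum one, the Cauchy–Schwarz inequality gives $L(\varphi)^{-1}\preceq\operatorname{diag}(g/q_i)$.

Let $\eta=\gamma^{-1/2}$. In the $m$th copy of $L$, use $q_m=1-\eta$ and $q_i=\eta/(M-1)$ for $i\ne m$. Since $G^+$ dominates the direct sum of these copies, the resulting diagonal matrix $X$ dominates $(G^+)^{-1}$. As $G^+_{ii}=2I+\gamma e_ie_i^t$, we obtain
$$\Lambda(G^+(\varphi))\le g\,c_\gamma,\qquad c_\gamma=\frac{2+\gamma}{1-\gamma^{-1/2}}+2(M-1)^2\sqrt\gamma.\tag{9}$$

For $G^-$, let $x$ be the all-ones array. Then $x^*G^-x=M^2\mu$ and $x_i^*G^-_{ii}x_i=2M+\gamma(M-1)$. The proof of Corollary 2.3 applies to Hermitian matrices and gives
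$$\Lambda(G^-(\varphi))\ge\frac{\sum_ix_i^*G^-_{ii}x_i}{x^*G^-x}\ge\frac{\gamma(M-1)}{M\mu(\varphi)}.\tag{10}$$

Taking $X$ to be a multiple of the identity and using (8), we see that all summands of $\Gamma$ other than $G^+(\varphi^2)$ have $\Lambda=O(\varphi^{-2})$. On the other hand, $\Gamma'$ has a summand $G^-(\psi)$ with $\psi\sim\varphi^2$. By (7), (9) and (10),
$$\Lambda(\Gamma)\le\frac{c_\gamma+o(1)}{M\varphi^4},\qquad\Lambda(\Gamma')\ge\frac{\gamma(M-1)-o(1)}{M\varphi^4}.$$
It follows that
$$\liminf_{\varphi\to0}\frac{\sigma_*^2(\mathbf S)}{\sigma_*^2(\mathbf S')}\ge\frac{\gamma(M-1)}{c_\gamma}.$$
Since $c_\gamma/\gamma\to1$ as $\gamma\to\infty$, property 4 follows by choosing first $\gamma$ large and then $\varphi$ small. □

## 5. Consequences for noisy data

Let $A$ be an adapted basis with unit columns and $b$ another data vector. The corresponding column of the echelon form is $r=A^{-1}b$. Keep the pivots fixed, and perturb $[A\ \ b]$ by $t[\Delta\ \ \nu]$. The derivative of this column at $t=0$ is
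$$\dot r=A^{-1}[\Delta\ \ \nu]\begin{bmatrix}-r\\1\end{bmatrix}.$$

We measure the first-order noise gain by $\|\dot r\|^2/(1+\|r\|^2)$. Its maximum over perturbations of operator norm one is $\sigma_{\min}^{-2}(A)$, so $\sigma_*^{-2}$ is the optimal worst-case gain. If the entries of $[\Delta\ \ \nu]$ are independent standard Gaussian variables, the expected gain is $\|A^{-1}\|_F^2$. The optimum of this quantity is determined by the angles.

**Theorem 5.1.** *For every arrangement, the minimum over adapted bases with unit columns is*
$$\min_A\|A^{-1}\|_F^2=\sum_{i=1}^M\frac1{d_i}\Big(\sum_{j=1}^{d_i}\csc\theta_j(S_i)\Big)^2.$$

**Proof.** Take each $B_i$ orthonormal, and write $A_i=B_iC_i$ and $R_i=C_iC_i^t$. As in the proof of Theorem 2.2, $R_i$ ranges over all positive definite matrices of trace $d_i$. We have
$$\|A^{-1}\|_F^2=\sum_i\operatorname{tr}(R_i^{-1}H_{ii}).$$
The Cauchy–Schwarz inequality gives $(\operatorname{tr}H_{ii}^{1/2})^2\le d_i\operatorname{tr}(R_i^{-1}H_{ii})$, with equality when $R_i$ is proportional to $H_{ii}^{1/2}$. By Lemma 2.1, $\operatorname{tr}H_{ii}^{1/2}=\sum_j\csc\theta_j(S_i)$. □

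In each of Theorems 4.1 and 4.2, the two arrangements therefore have exactly the same optimal first-order gain under Gaussian noise. Their optimal worst-case gains differ by a factor arbitrarily close to $M-1$, the largest that Corollary 3.4 allows.
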